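# The Maximum Allowable Sampling Ratio for Linear Kuramoto-Sivashinsky Systems with Non-Local Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how sparse the measurements of a sampled-data observer for a Linear Kuramoto-Sivashinsky (LK-S) system can be. We assume that the system is exponentially unstable and detectable, and that the output sees infinitely many modes, subject to a mild growth condition. Let $\nu_0>\nu_1>\dots$ be the eigenvalues of these modes. In the absence of noise, exponential convergence for all sampling schedules with $t_{j+1}\le\rho t_j+T$ is possible if and only if $\rho<\rho_*$, where $\rho_*>1$ is the root of $\sum_i\nu_i\rho^{-i}=0$. The least number of samples in $[0,t]$ that is compatible with convergence is $\ln t/\ln\rho_*+O(1)$. The lower bounds hold for arbitrary causal estimators. We also find the optimal convergence rate for every $\rho$, and we extend it to small Lipschitz nonlinearities when the output sees every mode strongly enough. With unbounded gaps the noise gain must be unbounded. For the linear system and sufficiently separated samples, the gain of the proposed observer is optimal up to a constant factor at large times.

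## 1. Introduction

An observer for a Partial Differential Equation (PDE) usually receives its measurements at discrete instants, and a basic design question is how far apart these instants may be. The customary answer is a Maximum Allowable Sampling Period (MASP), i.e., a bound on $t_{j+1}-t_j$. Such bounds are available for designs with a zero-order hold [4,5] and for designs with an inter-sample output predictor [2,3]. For the Neumann heat equation, Example 3.1 in [2] allows any finite bound. For LK-S systems with a non-local output, Karafyllis and Ahmed-Ali [1] obtained exponential convergence and Input-to-Output Stability (IOS) with an explicit MASP, which is $0.01606$ in their example. They point out that their bound is conservative. All these results are sufficient conditions, and they use a number of samples that grows at least linearly with time.

A second line of work studies reconstruction from few samples. An observable finite-dimensional linear system with real spectrum is determined by finitely many exact samples; see [6,7], and [8] for recent sample bounds under noise. For the heat equation, DeVore and Zuazua [9] approximate the initial state at the optimal rate from point measurements at geometrically growing times. This method was extended to equations of higher order in [10]. The papers [9,10] are the closest to the present work, and the use of geometric times to separate modes is found there. However, their systems are stable and the unknown is the initial state. When the current state of an unstable system has to be tracked, whatever remains unidentified is amplified during the next gap, and this limits the growth of the gaps.

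In the present work we compute this limit. Under Assumptions (A), (B) of Section 2 (instability, detectability and a mild condition on the output kernel), we obtain for the system of [1]:

(i) the optimal noise-free convergence rate for uncertain schedules with $t_{j+1}\le\rho t_j+T$, which is positive exactly when $\rho$ is below an explicit Maximum Allowable Sampling Ratio (MASR) $\rho_*$,

(ii) the least number of exact samples needed up to time $t$, within an additive constant,

(iii) a lower bound on the noise gain of any estimator at large times, which the proposed observer meets up to a constant factor when the samples are sufficiently separated, and

(iv) under the additional Assumption (C), the optimal worst-case rate in the presence of a known, small Lipschitz nonlinearity.

For the example in [1] we find $\rho_*\approx87.75$. With exact measurements, every sampling interval may be 87 times as long as the previous one, while no estimator can handle the factor 88.

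The proofs use several known ideas. Fitting a model trajectory to a window of samples goes back at least to [11]. Inequality (24) below is the cone inequality of inertial manifold theory [12,13]. The use of Rolle's theorem for exponential sums is classical [6], and so is the use of indistinguishable states for lower bounds [14]. To our knowledge, the threshold $\rho_*$ and the logarithmic sample bound have not appeared before.

**Notation**

\* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the inner product of $L^2=L^2(0,1)$, and $H^k$ is the Sobolev space of order $k$ on $(0,1)$. The profile of $u$ at time $t$ is $u[t]$.

\* $\mathbb R_+=[0,+\infty)$ and $a^+=\max(a,0)$.

\* A real sequence $(a_k)$ is *subexponential* if $a_k=O(\theta^k)$ for every $\theta>1$. Sums, products and running maxima of such sequences are subexponential.

\* A *schedule* is a sequence $0=t_0<t_1<\dots$ with $t_j\to+\infty$. The number of its points in $[0,t]$ is denoted by $n(t)$.

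## 2. System Description and Assumptions

We consider the system

$$u_t=-u_{xxxx}-qu_{xx}+g(u)+f,\qquad t>0,\ x\in(0,1),\tag{1}$$

$$u_x(0)=u_{xxx}(0)=u_x(1)=u_{xxx}(1)=0,\tag{2}$$

$$y=\langle c,u\rangle+\xi .\tag{3}$$

Here $c\in L^2$, the input $f\in C^1(\mathbb R_+;L^2)$ is known, and the noise $\xi$ is a bounded function. The known mapping $g:L^2\to L^2$ satisfies $\|g(u)-g(v)\|\le\varepsilon\|u-v\|$. The LK-S system of [1] is the case $g=0$, in which we take $\varepsilon=0$.

Let $X$ be the set of functions in $H^4$ that satisfy (2). The operator $Au=-u^{(4)}-qu''$ with domain $X$ is self-adjoint. Its eigenfunctions $\phi_0=1$, $\phi_n=\sqrt2\cos(n\pi x)$ form an orthonormal basis, and its eigenvalues are $\mu_n=n^2\pi^2(q-n^2\pi^2)$. For every $v\in X$, problem (1), (2) has a unique strong solution $U(t;v)$ with $U(0;v)=v$, and this solution depends continuously on $v$ in $L^2$ ([15], Chapter 6, Theorems 1.2 and 1.6). We write $u_0=u[0]$.

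Set $c_n=\langle c,\phi_n\rangle$, and call the mode $\phi_n$ *visible* if $c_n\ne0$.

**(A):** *$q>\pi^2$, and $q\neq(n^2+m^2)\pi^2$ for all integers $n>m\ge0$. Every mode with $\mu_n\ge0$ is visible.*

The inequality $q>\pi^2$ says that $A$ has a positive eigenvalue. The rest is the detectability assumption of [1], and it implies that all eigenvalues are simple. We list the eigenvalues of the visible modes in decreasing order, $\nu_0>\nu_1>\dots$. We denote the corresponding eigenfunctions by $\psi_0,\psi_1,\dots$ and set $b_i=\langle c,\psi_i\rangle$. Notice that $\nu_0>0$ is the largest eigenvalue of $A$.

**(B):** *There are infinitely many visible modes, and the sequences $(\nu_k)$ and $(\ln|b_k|)$ are subexponential.*

Assumption (B) holds if $|c_n|\ge\exp(-n^p)$ for some $p$ and all large $n$. It also holds for every non-constant polynomial $c$. Indeed, integration by parts shows that $c_n$, $n\ge1$, is then given by one polynomial in $n^{-2}$ for even $n$ and by another one for odd $n$, and these are not both zero. Some assumption of this kind is needed, because finitely many visible modes would be identified by finitely many exact samples.

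For $m\ge1$ define

$$\delta_m=\nu_{m-1}-\nu_m,\qquad \Lambda_m=\nu_0-\nu_m,\qquad \beta_m=\frac{\min(|b_{m-1}|,|b_m|)}{\|c\|}.\tag{4}$$

We have $\beta_m\le1$ and $\delta:=\inf_m\delta_m>0$. The last assumption restricts the nonlinearity.

**(C):** *Either $g=0$, or all modes are visible and $10\varepsilon\le\delta_m\beta_m$ for all $m\ge1$.*

When all modes are visible, $\delta_m\sim4\pi^4m^3$. Thus (C) holds for all small $\varepsilon$ if $\inf_n(1+n)^3|c_n|>0$, for example if $c(x)=x^2$.

The results are expressed in terms of two quantities. The first is the decay rate of the invisible modes,

$$\omega=\inf\{-\mu_n:c_n=0\}\in(0,+\infty].$$

The second is the function

$$S(\rho)=-\nu_0+\sum_{m=1}^\infty\delta_m\rho^{-m}=-\Big(1-\frac1\rho\Big)\sum_{i=0}^\infty\nu_i\rho^{-i},\qquad\rho>1.\tag{5}$$

Both series converge by (B). The first expression shows that $S$ is continuous and decreases strictly from $+\infty$ to $-\nu_0<0$. Hence there is a unique $\rho_*>1$ with

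$$\sum_{i=0}^\infty\nu_i\rho_*^{-i}=0.\tag{6}$$

## 3. Sampled-Data Observer Design

For $\rho>1$ and $T>0$, a *$(\rho,T)$-schedule* is a schedule with

$$t_{j+1}\le\rho t_j+T,\qquad j=0,1,\dots\tag{7}$$

No lower bound on the gaps is imposed, and the schedule is not known in advance. Equality in (7) gives the gaps $t_{j+1}-t_j=T\rho^j$.

The observer has one parameter, an integer $N\ge1$. Let

$$\tau_N=\max_{1\le m\le N}\frac4{\delta_m}\ln\frac4{\beta_m}.\tag{8}$$

We say that times $s_1>\dots>s_N$ form an *$N$-window* if $s_N\ge\tau_N$ and $s_m-s_{m+1}\ge\tau_N$ for $1\le m<N$. The observer retains the samples taken at the times $r_1,r_2,\dots$, where

$$r_0=0,\qquad r_{l+1}=\min\{t_j:t_j\ge r_l+\tau_N\}.\tag{9}$$

Given an initial guess $\hat u_0\in X$, it sets $\hat u[t]=U(t;\hat u_0)$ for $t<r_N$. For $t\in[r_l,r_{l+1})$ with $l\ge N$, it uses the $N$-window

$$s_m=r_{l+1-m},\qquad m=1,\dots,N,\tag{10}$$

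and sets

$$\hat u[t]=U\Big(t;\hat u_0+\sum_{i=0}^{N-1}\alpha_i\psi_i\Big),\tag{11}$$

where $\alpha\in\mathbb R^N$ solves

$$\Big\langle c,U\Big(s_m;\hat u_0+\sum_{i=0}^{N-1}\alpha_i\psi_i\Big)\Big\rangle=y(s_m),\qquad m=1,\dots,N.\tag{12}$$

When $g=0$, this requires one open-loop copy $w[t]=U(t;\hat u_0)$ of the plant and one linear system of order $N$ per retained sample:

$$\hat u[t]=w[t]+\sum_{i=0}^{N-1}\alpha_ie^{\nu_it}\psi_i,\qquad\sum_{i=0}^{N-1}b_ie^{\nu_is_m}\alpha_i=y(s_m)-\langle c,w[s_m]\rangle.\tag{13}$$

The following proposition shows that the observer is well defined.

**Proposition 1:** *Suppose that (A), (B), (C) hold. For every $N$-window and all real values $y(s_m)$, equations (12) have exactly one solution.*

**Theorem 1:** *Suppose that (A), (B), (C) hold. Let $\rho>1$, $T>0$ and $\sigma\in\mathbb R$ with $\sigma<S(\rho)-\varepsilon$ and $\sigma\le\omega$. Let $N$ be so large that*

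$$\sum_{m=1}^N\delta_m\rho^{-m}\ge\nu_0+\varepsilon+\sigma.\tag{14}$$

*Then there are constants $M,\gamma>0$ with the following property.*

**(P)** *For all $u_0,\hat u_0\in X$, all $f,\xi$ and every $(\rho,T)$-schedule, the observer (9)-(12) satisfies*

$$\|\hat u[t]-u[t]\|\le Me^{-\sigma t}\|\hat u_0-u_0\|+\gamma\,\Gamma(t)\max_{1\le m\le N}|\xi(s_m)|\tag{15}$$

*for $t\ge r_N$, where $s_0=t$ and*

$$\Gamma(t)=\exp\Big(\sum_{i=0}^{N-1}(\nu_i+\varepsilon)^+(s_i-s_{i+1})\Big).\tag{16}$$

*For $t<r_N$, estimate (15) holds without its last term.*

**Remarks on Theorem 1:**

**(a)** If the gaps are bounded, then $\Gamma$ is bounded, and for $\sigma>0$ estimate (15) is an IOS estimate of the type obtained in [1].

**(b)** Exact measurements are not needed for convergence. We have $\Gamma(t)\le e^{(\nu_0+\varepsilon)t}$, and the proof gives $s_N\ge\rho^{-N}t-O(1)$. Hence a rate $\sigma>0$ is preserved if $\xi(t)=O(\exp(-\rho^N(\nu_0+\varepsilon+\sigma)t))$.

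**(c)** When $g=0$, all modes of the error other than $\psi_0,\dots,\psi_{N-1}$ evolve freely. They decay at a rate of at least $\min(-\nu_N,\omega)$, which is at least $\sigma$ by (14). Therefore (15) also holds with the $H^2$ norm or the $H^4$ norm on both sides, with different constants.

The rate $S(\rho)-\varepsilon$ itself can be reached with a slightly modified geometric schedule and a growing window.

**Theorem 2:** *Suppose that (A), (B), (C) hold and that $\xi=0$. Let $\rho>1$ be such that $\sigma:=S(\rho)-\varepsilon<\omega$, and consider the schedule $t_k=\rho^k+\rho^{3k/4}-2$. Then there are an integer $k_0\ge2$ and constants $M,a>0$ with the following property. Define $\hat u[t]=U(t;\hat u_0)$ for $t<t_{k_0-1}$. For $t\in[t_{k-1},t_k)$ with $k\ge k_0$, define $\hat u[t]$ by (11), (12) with $N=\lfloor k/2\rfloor$ and $s_m=t_{k-m}$. Then for all $u_0,\hat u_0\in X$ and $t\ge0$,*

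$$\|\hat u[t]-u[t]\|\le M\exp(-\sigma t-at^{3/4})\|\hat u_0-u_0\|.\tag{17}$$

## 4. Lower Bounds

An *estimator* is any rule that assigns an element $\hat u[t]\in L^2$ to the time $t$ and the data $(t_j,y(t_j))$, $t_j\le t$. It may use $q,c,f,g$, and it need not be linear, continuous or of finite memory.

The schedule may be *prescribed*, in which case the estimator may know all of it. More generally, it may be *self-triggered*. This means that $t_{j+1}$ is a function of the data up to time $t_j$, and that every initial state produces a schedule.

**Theorem 3:** *Suppose that (A), (B) hold, that $\xi=0$, and that $g(u)=\varepsilon u$ with $\varepsilon\ge0$. Fix $f$, an estimator, and a prescribed or self-triggered sampling rule. Let $\rho>1$, and suppose that $\sup_k\rho^{-k}t_k=+\infty$ for every initial state in $X$. Then there is $u_0\in X\cap C^\infty([0,1])$ for which*

$$\limsup_{t\to+\infty}\ e^{(S(\rho)-\varepsilon)t}\,\|\hat u[t]-u[t]\|=+\infty.\tag{18}$$

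**Theorem 4:** *Suppose that (A), (B) hold and that $g=0$, $f=0$. Let $J$ be the number of positive eigenvalues of $A$. There is $\gamma_0>0$, depending only on $q$ and $c$, with the following property. Suppose that on a prescribed schedule an estimator satisfies*

$$\|\hat u[t]-u[t]\|\le M\|u_0\|+\tilde\gamma(t)\max_{t_j\le t}|\xi(t_j)|\tag{19}$$

*for all $u_0\in X$, all bounded $\xi$ and all $t\ge0$, where $M\ge0$ and $\tilde\gamma:\mathbb R_+\to\mathbb R_+$. Then for all sufficiently large $t$,*

$$\tilde\gamma(t)\ge\gamma_0\exp\Big(\sum_{i=0}^{J-1}\nu_i(s_i-s_{i+1})\Big),\tag{20}$$

*where $s_0=t$ and $s_1>\dots>s_J$ are the last $J$ sampling times in $[0,t]$.*

We say that an estimator *has rate $\sigma$* on a schedule if, for $\xi=0$, its error is $O(e^{-\sigma t})$ for every $u_0\in X$. Theorems 1-3 give the following sharp statements.

**Corollary 1:** *Suppose that (A), (B) hold.*

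*(i) Let $g=0$, $\rho>1$ and $T>0$. The supremum of the rates that an estimator can have on all $(\rho,T)$-schedules is $\min(S(\rho),\omega)$. In particular, a positive rate is possible if and only if $\rho<\rho_*$.*

*(ii) Let $g=0$, $0\le\sigma<\omega$ and $\rho_\sigma=S^{-1}(\sigma)$. If some estimator has rate $\sigma$ on a prescribed schedule, then there is a constant $C$ with*

$$n(t)\ge\frac{\ln t}{\ln\rho_\sigma}-C\qquad\text{for all }t>0.$$

*Conversely, there is a schedule with $n(t)\le1+\ln(1+t)/\ln\rho_\sigma$ on which an estimator has noise-free error $o(e^{-\sigma t})$ for every $u_0\in X$.*

*(iii) Let all modes be visible, let $0<10\varepsilon\le\inf_m\delta_m\beta_m$, and let $\rho>1$, $T>0$. The supremum of the rates that can be achieved on all $(\rho,T)$-schedules, for every known $g$ with Lipschitz constant $\varepsilon$, is $S(\rho)-\varepsilon$.*

**Remarks on Theorems 3 and 4:**

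**(a)** Theorem 3 provides one fixed smooth initial state that defeats the estimator. Thus giving up uniform error estimates does not raise the MASR. The theorem does not cover sensors that monitor $y$ continuously in order to decide when to transmit.

**(b)** By Theorem 4, an IOS estimate with a constant gain is impossible when the gaps are unbounded. If $g=0$, $\sigma\ge0$ and all gaps are at least $\tau_N$, then $r_l=t_l$, and (14) forces $N>J$. The exponential in (20) is then exactly $\Gamma(t)$, so the noise gain in (15) is optimal up to a constant factor for large $t$.

**(c)** The MASR depends on the kernel $c$ only through the set of visible modes.

**Example 1:** We take the system of Example 1 in [1], namely $c(x)=x$ and $q=\pi^2+\pi^{-2}$, with $g=0$. Then

$$\mu_n=n^2-\pi^4n^2(n^2-1),\qquad c_0=\frac12,\qquad c_n=\frac{\sqrt2\,((-1)^n-1)}{n^2\pi^2}\quad(n\ge1).$$

Assumptions (A), (B) hold, with $\nu_0=1$, $\nu_1=0$, $\nu_i=\mu_{2i-1}$ for $i\ge2$, and $\omega=12\pi^4-4\approx1164.9$. Equation (6) reads

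$$1=\frac{72\pi^4-9}{\rho_*^2}+\frac{600\pi^4-25}{\rho_*^3}+\frac{2352\pi^4-49}{\rho_*^4}+\dots$$

and gives $\rho_*\approx87.75$.

For $\rho=87$, condition (14) holds with $N=3$ and $\sigma=0.01$. For $\rho=4$, it holds with $N=3$ and $\sigma=\omega$, a rate that even continuous measurements cannot improve. On the other hand, if $t_{j+1}-t_j=88^jT$, then for every estimator some smooth initial state produces an unbounded error, however small $T>0$ is.

## 5. A Particular Case

Suppose that all modes are visible. Then $\rho_*$ depends only on $q$, and there are $\lfloor\sqrt q/\pi\rfloor$ positive eigenvalues. The next result describes strongly unstable systems.

**Proposition 2:** *Suppose that all modes are visible. As $q\to+\infty$ through values allowed by (A), we have $\frac{\sqrt q}{\pi}\ln\rho_*\to\kappa$, where $\kappa\approx2.876$ is the unique positive root of*

$$\kappa^4-4\kappa^2+24=8e^{-\kappa}(\kappa^3+6\kappa^2+15\kappa+15).\tag{21}$$

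Since $(\ln10)/\kappa\approx0.80$, Corollary 1 shows that for large $q$ each tenfold extension of the time horizon costs about $0.8$ exact samples per unstable mode.

## 6. Proofs

We use the following summation by parts, valid for all real $s_0,\dots,s_j$:

$$\sum_{i=0}^{j-1}\nu_i(s_i-s_{i+1})=\nu_0(s_0-s_j)-\sum_{m=1}^{j-1}\delta_m(s_m-s_j).\tag{22}$$

Let $E$ be the closed span of the visible modes, so that $c\in E$. On $E$, let $P_m$ be the orthogonal projection onto the span of $\psi_0,\dots,\psi_{m-1}$, with $P_0=0$, and let $Q_m=I-P_m$.

By an *error trajectory* we mean the orthogonal projection $e(\cdot)$ onto $E$ of the difference of two solutions of (1), (2) with the same $f$. Under (C), either $g=0$ or $E=L^2$. In both cases $e$ is locally absolutely continuous, and almost everywhere

$$\dot e=Ae+d,\qquad\|d\|\le\varepsilon\|e\|.$$

For $m\ge1$, the functions $p_m=\|P_me\|^2$ and $z_m=\|Q_me\|^2$ therefore satisfy, almost everywhere,

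$$\dot p_m\ge2\nu_{m-1}p_m+2\langle d,P_me\rangle,\qquad\dot z_m\le2\nu_mz_m+2\langle d,Q_me\rangle.\tag{23}$$

Set $V_m=z_m-p_m$. Since $\|Q_me-P_me\|=\|e\|$ and $\delta_m\ge2\varepsilon$, we get

$$\dot V_m\le2(\nu_m+\varepsilon)z_m-2(\nu_{m-1}-\varepsilon)p_m\le2(\nu_m+\varepsilon)V_m.\tag{24}$$

Likewise, $V_0=\|e\|^2$ satisfies $\dot V_0\le2(\nu_0+\varepsilon)V_0$.

The results rest on two lemmas. The first says, roughly, that an error which is not seen by the last $m$ samples grows at a rate of at most $\nu_m+\varepsilon$ before them.

**Lemma 1:** *Suppose that (A), (B), (C) hold. Let $s_1,\dots,s_N$ be an $N$-window, let $t=s_0\ge s_1$, and set $K_N=2^{N+1}\exp(\tau_N\Lambda_N)$. With $\Gamma(t)$ given by (16), every error trajectory satisfies*

$$\|e(t)\|\le K_N\exp\Big((\nu_0+\varepsilon)t-\sum_{m=1}^N\delta_ms_m\Big)\|Q_Ne(0)\|+\frac{K_N\,\Gamma(t)}{\min_{i<N}|b_i|}\max_{1\le m\le N}|\langle c,e(s_m)\rangle|.\tag{25}$$

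**Proof of Lemma 1:** We may assume that $e(t)\neq0$. The inequality for $V_0$ then shows that $e$ does not vanish on $[0,t]$. Write $\tau=\tau_N$, and define $\chi_m=p_m/\|e\|^2$ and $\eta_m=\beta_m^2/16$ for $1\le m\le N$. Set $\chi_0=0$ and $\eta_0=0$.

*Step 1.* Since $\|z_mP_me-p_mQ_me\|^2=p_mz_m\|e\|^2$, inequalities (23) give

$$\dot\chi_m=\frac{\dot p_mz_m-p_m\dot z_m}{\|e\|^4}\ge2\delta_m\chi_m(1-\chi_m)-2\varepsilon\sqrt{\chi_m(1-\chi_m)}.$$

When $\eta_m\le\chi_m\le1-\eta_m$, we have $\sqrt{\chi_m(1-\chi_m)}\ge\beta_m/5\ge2\varepsilon/\delta_m$. In this range it follows that

$$\frac{d}{ds}\ln\frac{\chi_m}{1-\chi_m}\ge\delta_m.$$

Thus $\chi_m$ can only move upwards through the range, and it crosses it in time at most $2\delta_m^{-1}\ln(1/\eta_m)\le\tau$. Consequently,

$$\chi_m(s)\ge\eta_m\ \text{ and }\ s+\tau\le s'\le t\quad\Longrightarrow\quad\chi_m(s')\ge1-\eta_m.\tag{26}$$

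*Step 2.* Suppose that $\chi_{m-1}\le\eta_{m-1}$ and $\chi_m\ge1-\eta_m$ at some time. At that time,

$$\|e-\langle e,\psi_{m-1}\rangle\psi_{m-1}\|^2\le(\eta_{m-1}+\eta_m)\|e\|^2\le\frac{b_{m-1}^2}{8\|c\|^2}\|e\|^2.$$

In particular, $|\langle e,\psi_{m-1}\rangle|\ge\sqrt{7/8}\,\|e\|$. Since $\sqrt{7/8}-\sqrt{1/8}>1/2$, the Cauchy-Schwarz inequality gives

$$|\langle c,e\rangle|\ge\tfrac12|b_{m-1}|\,\|e\|.\tag{27}$$

*Step 3.* Let $j$ be the smallest $m\in\{1,\dots,N\}$ for which (27) holds at time $s_m$. If there is no such $m$, let $j=N+1$ and $s_{N+1}=0$. We claim that

$$\chi_m<\eta_m\ \text{ on }[0,s_m-\tau],\qquad\text{for }1\le m<j.\tag{28}$$

We argue by induction on $m$. We have $\chi_{m-1}(s_m)\le\eta_{m-1}$. This is trivial for $m=1$, and for $m>1$ it follows from the induction hypothesis because $s_m\le s_{m-1}-\tau$. Since (27) fails at $s_m$, Step 2 gives $\chi_m(s_m)<1-\eta_m$. Now (26) gives (28).

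*Step 4.* For $1\le m<j$, inequality (28) implies $\|e\|^2/4\le V_m\le\|e\|^2$ on $[0,s_m-\tau]$. By (24),

$$\|e(s')\|\le2\exp\big((\nu_m+\varepsilon)(s'-s)\big)\|e(s)\|\qquad\text{for }0\le s\le s'\le s_m-\tau.$$

For $m=0$, the same estimate holds on all of $[0,t]$ without the factor 2. Divide $[s_j,t]$ at the points $s_m-\tau$, $1\le m<j$. Use the estimate with index $m$ on the piece that ends at $s_m-\tau$, and the estimate with index $0$ on the last piece. Together with (22), this gives

$$\begin{aligned}\|e(t)\|&\le2^{j-1}\exp\Big((\nu_0+\varepsilon)(t-s_j)-\sum_{m=1}^{j-1}\delta_m(s_m-\tau-s_j)\Big)\|e(s_j)\|\\&\le\frac{K_N}2\exp\Big(\sum_{i=0}^{j-1}(\nu_i+\varepsilon)(s_i-s_{i+1})\Big)\|e(s_j)\|.\end{aligned}\tag{29}$$

If $j\le N$, the last exponential is at most $\Gamma(t)$, and $\|e(s_j)\|\le2|\langle c,e(s_j)\rangle|/|b_{j-1}|$. Hence $\|e(t)\|$ is bounded by the second term of (25).

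If $j=N+1$, then (28) gives $\|e(0)\|\le2\|Q_Ne(0)\|$. By (22) and (29), $\|e(t)\|$ is bounded by the first term of (25). ◁

The second lemma shows that the exponent in (25) is sharp for the linear system. It needs no separation of the sampling times.

**Lemma 2:** *Suppose that (A), (B) hold. There is a subexponential sequence $(R_k)$, depending only on $q$ and $c$, with the following property. For all $k\ge0$ and $s_1>\dots>s_k\ge0$, there is $v\in\operatorname{span}\{\psi_0,\dots,\psi_k\}$ with $\|v\|=1$ such that*

$$\langle c,e^{s_mA}v\rangle=0\quad(1\le m\le k),\qquad|\langle v,\psi_0\rangle|\ge\exp\Big(-R_k-\sum_{m=1}^k\delta_ms_m\Big).\tag{30}$$

**Proof of Lemma 2:** For $k=0$, take $v=\psi_0$ and $R_0=0$. For $k\ge1$, choose $(a_0,\dots,a_k)\ne0$ so that $Y(s)=\sum_{l=0}^ka_le^{\nu_ls}$ vanishes at $s_1,\dots,s_k$.

Fix $i\in\{1,\dots,k\}$. The function $Y$ has at least $k-i+1$ distinct zeros in $[0,s_i]$. By Rolle's theorem, an operator $\frac d{ds}-\nu=e^{\nu s}\frac d{ds}e^{-\nu s}$ lowers the number of distinct zeros in an interval by at most one. Hence the function

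$$\prod_{m=i+1}^k\Big(\frac d{ds}-\nu_m\Big)Y=\sum_{l=0}^ia_lW_le^{\nu_ls},\qquad W_l=\prod_{m=i+1}^k(\nu_l-\nu_m),$$

has a zero in $[0,s_i]$. Every factor of $W_l$ lies in $[\delta,\Lambda_k]$, so $W_l/W_i\le B:=(\Lambda_k/\delta)^k$. Evaluating at the zero, and using $s_i\le s_m$ for $m\le i$, we obtain

$$|a_i|\le B\sum_{l<i}|a_l|e^{(\nu_l-\nu_i)s_i}\le B\sum_{l<i}|a_l|\exp\Big(\sum_{m=l+1}^i\delta_ms_m\Big).$$

The numbers $\bar a_i=|a_i|\exp(-\sum_{m=1}^i\delta_ms_m)$ thus satisfy $\bar a_i\le B\sum_{l<i}\bar a_l$. By induction, $\sum_{i=0}^k\bar a_i\le(1+B)^k|a_0|$. Since all $s_m\ge0$, it follows that

$$\sum_{i=0}^k|a_i|\le(1+B)^k\exp\Big(\sum_{m=1}^k\delta_ms_m\Big)|a_0|.$$

Let $v$ be the normalization of $\sum_i(a_i/b_i)\psi_i$. Then $\langle c,e^{sA}v\rangle$ is a multiple of $Y(s)$, and (30) holds with

$$R_k=k\ln\big(1+(\Lambda_k/\delta)^k\big)+\ln\frac{|b_0|}{\min_{i\le k}|b_i|}.$$

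This sequence is subexponential by (B). ◁

**Proof of Proposition 1:** Let $F(\alpha)\in\mathbb R^N$ be the left-hand side of (12). The mapping $F$ is continuous. For $\alpha,\alpha'\in\mathbb R^N$, let $e$ be the error trajectory of the two corresponding solutions. Then $Q_Ne(0)=0$ and $V_N(0)=-|\alpha-\alpha'|^2$. Inequality (24) gives

$$\|e(s_1)\|^2\ge-V_N(s_1)\ge\exp\big(2(\nu_N+\varepsilon)s_1\big)|\alpha-\alpha'|^2.$$

Lemma 1 with $t=s_1$ now yields $|\alpha-\alpha'|\le C|F(\alpha)-F(\alpha')|$, where $C$ does not depend on $\alpha,\alpha'$. Therefore $F$ is injective and has closed range. By Brouwer's invariance of domain theorem, a continuous injective mapping of $\mathbb R^N$ into itself has open range. Hence $F$ is a bijection. ◁

**Proof of Theorem 1:** The sampling time that precedes $r_{l+1}$ is smaller than $r_l+\tau_N$. Thus (7) gives $r_{l+1}\le\rho(r_l+\tau_N)+T$. With $\bar T=(\rho\tau_N+T)/(\rho-1)$, this reads

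$$r_{l+1}+\bar T\le\rho(r_l+\bar T).$$

It follows that $r_N\le\rho^N\bar T$, and that for $t\ge r_N$ the times (10) satisfy $s_m\ge\rho^{-m}t-\bar T$. By (14),

$$(\nu_0+\varepsilon)t-\sum_{m=1}^N\delta_ms_m\le-\sigma t+\bar T\Lambda_N.$$

Fix $t\ge r_N$ and let $\alpha$ solve (12). Let $e(s)$ be the projection onto $E$ of $U(s;\hat u_0+\sum_i\alpha_i\psi_i)-u[s]$. Then $\|Q_Ne(0)\|\le\|\hat u_0-u_0\|$, and $\langle c,e(s_m)\rangle=\xi(s_m)$ by (3) and (12). Lemma 1 gives

$$\|e(t)\|\le K_N\exp(\bar T\Lambda_N-\sigma t)\|\hat u_0-u_0\|+\gamma\,\Gamma(t)\max_m|\xi(s_m)|,\qquad\gamma=\frac{K_N}{\min_{i<N}|b_i|}.$$

If $E\ne L^2$, then $g=0$. The component of $\hat u[t]-u[t]$ orthogonal to $E$ then has norm at most $e^{-\omega t}\|\hat u_0-u_0\|$, and $\omega\ge\sigma$.

For $t<r_N$, we have $\|\hat u[t]-u[t]\|\le e^{(\nu_0+\varepsilon)t}\|\hat u_0-u_0\|$. Hence (P) holds with

$$M=1+K_N\exp(\bar T\Lambda_N)+\exp\big(|\nu_0+\varepsilon+\sigma|\rho^N\bar T\big).\qquad◁$$

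**Proof of Theorem 2:** By (B), the sequences $\delta_N$, $\Lambda_N$, $\tau_N$ and $\ln K_N$ are subexponential. For $N=\lfloor k/2\rfloor$ and $s_m=t_{k-m}$, we have $s_N\ge\rho^{k/2}-1$ and $s_m-s_{m+1}\ge(\rho-1)\rho^{k/2}$ for $1\le m<N$. These times therefore form an $N$-window for all large $k$.

Set

$$D=\sum_{m=1}^\infty\delta_m\rho^{-m}=\nu_0+\varepsilon+\sigma>0.\tag{31}$$

Let $t\in[t_{k-1},t_k)$, and define $e$ as in the previous proof. Lemma 1 gives

$$e^{\sigma t}\|e(t)\|\le\exp(Z_k)\|\hat u_0-u_0\|,\qquad Z_k=\ln K_N+Dt_k-\sum_{m=1}^N\delta_mt_{k-m}.$$

With $\theta=\rho^{3/4}$, the definition of the schedule yields

$$Z_k=\rho^k\sum_{m>N}\delta_m\rho^{-m}-\theta^k\Big(\sum_{m=1}^N\delta_m\theta^{-m}-D\Big)+2(\Lambda_N-D)+\ln K_N.$$

Since $\delta_m=O(\rho^{m/4})$, the first term is $O(\rho^{5k/8})=o(\theta^k)$. The factor that multiplies $\theta^k$ tends to $S(\theta)-S(\rho)>0$. The last two terms are subexponential. Hence $Z_k\le-a'\theta^k$ for some $a'>0$ and all $k\ge k_0$, if $k_0$ is large enough.

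Since $t<t_k\le2\rho^k$, we have $\theta^k\ge(t/2)^{3/4}$. This proves (17) for the component of the error in $E$ when $t\ge t_{k_0-1}$. The orthogonal component decays at the rate $\omega>\sigma$. This component and the bounded initial interval are absorbed by increasing $M$. ◁

**Proof of Theorem 3:** Let $\sigma=S(\rho)-\varepsilon$, and define $D$ by (31). Since the system is linear, for all $u^*,h\in X$ we have

$$e^{\sigma t}\big(U(t;u^*+h)-U(t;u^*)\big)=e^{(D-\nu_0)t}e^{tA}h.\tag{32}$$

The norm of this vector lies between $e^{Dt}|\langle h,\psi_0\rangle|$ and $e^{Dt}\|h\|$.

*Step 1.* We claim that every schedule with $\sup_k\rho^{-k}t_k=+\infty$ satisfies

$$Dt_k-\sum_{m=1}^k\delta_mt_{k-m}\ge\frac{\rho^k}{k^2}\qquad\text{for infinitely many }k.\tag{33}$$

Otherwise the left-hand side is at most $C\rho^k/k^2$ for some $C>0$ and all $k\ge1$. The non-negative numbers $\bar t_k=\rho^{-k}t_k$ then satisfy

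$$D\bar t_k\le\sum_{m=1}^k\delta_m\rho^{-m}\bar t_{k-m}+\frac C{k^2}\le D\max_{j<k}\bar t_j+\frac C{k^2}.$$

By induction, $\bar t_k\le(C/D)\sum_{j=1}^kj^{-2}$. This contradicts the unboundedness of $(\bar t_k)$.

*Step 2.* Let $u^*\in X$, let $(t_j)$ be the schedule that it produces, and let $k$ satisfy (33). Take $v$ from Lemma 2 with $s_m=t_{k-m}$, and set

$$h=\exp\Big(-\frac{\rho^k}{2k^2}\Big)v.$$

Choose $t'\in[t_{k-1},t_k)$ with $D(t_k-t')\le1$.

By (30) and induction on $j$, the three initial states $u^*$, $u^*+h$, $u^*-h$ produce the same times $t_0,\dots,t_k$ and the same values $y(t_0),\dots,y(t_{k-1})$. They therefore produce the same estimate $\hat u[t']$. By (32) and the triangle inequality, one of the two states $u^*\pm h$ satisfies

$$e^{\sigma t'}\|\hat u[t']-u[t']\|\ge e^{Dt'}|\langle h,\psi_0\rangle|\ge\exp\Big(\frac{\rho^k}{2k^2}-R_k-1\Big).\tag{34}$$

The last inequality follows from (30) and (33).

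As $k\to\infty$ along (33), both $t'$ and the right-hand side of (34) tend to $+\infty$. Moreover, $h\to0$ in every Sobolev space. Indeed, $v$ contains only modes $\phi_n$ with $n^2\pi^2\le q+|\nu_k|^{1/2}$, so each of its Sobolev norms is bounded by a subexponential sequence.

*Step 3.* Start from $u^0=0$, $k_0=0$ and $t'_0=0$. For $l=1,2,\dots$, apply Step 2 to $u^*=u^{l-1}$ with a sufficiently large index $k_l>k_{l-1}$. We obtain a state $u^l=u^{l-1}\pm h_l$ and a time $t'_l\ge t'_{l-1}+1$ such that the left-hand side of (34) for $u^l$ is at least $l+1$, and

$$\|h_l\|_{H^{4l}}\le2^{-l}\exp(-Dt'_{l-1}).$$

The sequence $u^l$ converges in every Sobolev space to some $u_0\in X\cap C^\infty([0,1])$.

Fix $l$, and let $(t_j)$ be the schedule of $u^l$. By construction, $\langle c,e^{t_jA}h_i\rangle=0$ for all $i>l$ and $j<k_l$. Hence $\langle c,e^{t_jA}(u_0-u^l)\rangle=0$ for $j<k_l$. As in Step 2, the states $u_0$ and $u^l$ produce the same estimate at time $t'_l$. Furthermore, (32) gives

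$$e^{\sigma t'_l}\|U(t'_l;u_0)-U(t'_l;u^l)\|\le e^{Dt'_l}\sum_{i>l}\|h_i\|\le1.$$

Thus the initial state $u_0$ satisfies $e^{\sigma t'_l}\|\hat u[t'_l]-u[t'_l]\|\ge l$ for every $l$. This proves (18). ◁

**Proof of Theorem 4:** Taking $u_0=0$ and $\xi=0$ in (19), we see that zero measurements produce the zero estimate.

Fix $t\ge t_{J-1}$, and let $G\ge1$ be the exponential in (20). Apply Lemma 2 with $k=J-1$ to the times $s_m-s_J$, $1\le m<J$. The resulting $v$ is a combination of modes with positive eigenvalues. Hence the solution $u[s]=e^{(s-s_J)A}v$ satisfies $\|u[s]\|\le1$ for $0\le s\le s_J$, and $\|u_0\|\le e^{-\nu_{J-1}s_J}$. Its noise-free output vanishes at $s_1,\dots,s_{J-1}$. By (22) and (30), $\|u[t]\|\ge e^{-R_{J-1}}G$.

Choose $\xi(t_j)=-\langle c,u[t_j]\rangle$ for $t_j\le t$, and $\xi=0$ elsewhere. Then $|\xi|\le\|c\|$, and all measurements up to time $t$ vanish. Therefore $\hat u[t]=0$, and (19) gives

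$$e^{-R_{J-1}}G\le Me^{-\nu_{J-1}s_J}+\tilde\gamma(t)\|c\|.$$

Since $s_J\to+\infty$ as $t\to+\infty$, inequality (20) follows with $\gamma_0=e^{-R_{J-1}}/(2\|c\|)$. ◁

**Proof of Corollary 1:** In (i) and (iii), every rate below the stated value is achieved by Theorem 1.

For the converse, let $\sigma>S(\rho)-\varepsilon$ and take $g(u)=\varepsilon u$, with $\varepsilon=0$ in (i). Choose $\rho'\in(1,\rho)$ with $S(\rho')-\varepsilon<\sigma$. The $(\rho,T)$-schedule $t_k=T(\rho^k-1)/(\rho-1)$ satisfies the hypothesis of Theorem 3 with $\rho'$ in place of $\rho$. Hence no estimator has rate $\sigma$ on it.

If $\omega<+\infty$ in (i), then $\omega=-\mu_n$ for some invisible mode $\phi_n$. The initial states $\pm\phi_n$ produce the same data, and their solutions are at distance $2e^{-\omega t}$. This excludes rates larger than $\omega$.

In (ii), Theorem 3 shows that the rate $\sigma$ forces $t_k\le C'\rho_\sigma^k$ for some $C'$ and all $k$. Since $t<t_{n(t)}$, the lower bound follows. The converse is Theorem 2 with $\rho=\rho_\sigma$, whose schedule satisfies $t_k\ge\rho_\sigma^k-1$. ◁

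**Proof of Proposition 2:** Let $L=\sqrt q/\pi$, so that $\mu_n=q^2x^2(1-x^2)$ with $x=n/L$. Define the continuous, strictly decreasing function

$$\Phi(z)=\tfrac14(1-z^2)^2\quad(0\le z\le1),\qquad\Phi(z)=z^2(1-z^2)\quad(z\ge1).$$

The set $\{x\ge0:x^2(1-x^2)\ge\Phi(z)\}$ is an interval of length $z$. This is clear for $z\ge1$. For $z\le1$, its endpoints satisfy $x_-^2+x_+^2=1$ and $2x_-x_+=1-z^2$, which gives $x_+-x_-=z$.

Hence the number of eigenvalues in $[q^2\Phi(z),+\infty)$ lies between $Lz-1$ and $Lz+1$. It follows that

$$\Phi\big((i+2)/L\big)\le\nu_i/q^2\le\Phi(i/L).$$

By dominated convergence, for every $\zeta>0$,

$$\frac1{q^2L}\sum_{i=0}^\infty\nu_ie^{-\zeta i/L}\ \longrightarrow\ I(\zeta):=\int_0^\infty\Phi(z)e^{-\zeta z}dz.$$

Direct integration gives

$$4\zeta^5I(\zeta)=\zeta^4-4\zeta^2+24-8e^{-\zeta}(\zeta^3+6\zeta^2+15\zeta+15).$$

Thus $I$ is negative for small $\zeta$ and positive for large $\zeta$. The function $e^\zeta I(\zeta)$ is strictly increasing, because $(1-z)\Phi(z)>0$ for $z\ne1$. Therefore $I$ has exactly one positive zero $\kappa$.

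If $0<\zeta_-<\kappa<\zeta_+$, then (5) gives $S(e^{\zeta_-/L})>0>S(e^{\zeta_+/L})$ for all large $q$. This means that $\zeta_-<L\ln\rho_*<\zeta_+$. ◁

## 7. Conclusion and Perspective

Under Assumptions (A), (B) and with exact measurements, an unstable LK-S system can be tracked from logarithmically many samples of one non-local output. The admissible growth of the sampling times is determined by the zero of the generating function of the visible eigenvalues, and no causal estimator can go beyond it. Bounded gaps remain necessary for a constant noise gain.

Two questions are left open. The first is the MASR for several outputs, where relations between the kernels may play a role. The second concerns the nonlinear Kuramoto-Sivashinsky equation, whose nonlinearity is not covered by (C). It is natural to ask whether (6) remains valid there with Lyapunov exponents in place of the eigenvalues.
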